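# Online Influence Maximization without Time Stamps Is as Hard as an Unstructured Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online influence maximization in the directed independent cascade model when the agent observes only which nodes end up influenced. For every fixed number $k$ of seeds and every horizon $T$ polynomial in the number $n$ of nodes, it is $n^{1-o(1)}\min\{T,\sqrt{n^kT}\}$. This is the rate of the policy that treats each seed set as a separate arm and reads only the size of the cascade, so the result also settles full-bandit feedback. In particular, the polynomial regret bounds known for edge level feedback have no counterpart for these two feedback models. The lower bound is information-theoretic. It holds although the graph is known, every node can be seeded, and the model has fewer than $n^2$ parameters.

## 1 Introduction

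An advertiser who pays a few users of a social network to promote a product hopes to start a large cascade of adoptions. *Influence maximization* (IM, Kempe et al., 2003) asks for the $k$ seed users with the largest expected cascade, or *spread*. When the influence probabilities are unknown, they must be learned over repeated campaigns. This bandit problem is called *online influence maximization* (OIM).

What can be learned depends on what a campaign reveals. Wen et al. (2017) distinguish three kinds of feedback:

- *full-bandit* feedback gives the number of influenced nodes;
- *node level semi-bandit* feedback gives the set of influenced nodes;
- *edge level semi-bandit* feedback also gives the outcome of every edge leaving that set.

The third kind allows regret $\mathrm{poly}(n)\sqrt T$, even though there are about $n^k$ seed sets. It requires knowing who convinced whom, whereas an advertiser may have nothing more than a list of customers. Whether such a list suffices has been a basic question since the early work on OIM (Vaswani et al., 2015; Valko, 2016). Perrault et al. (2020), whose paper is our starting point, also leave other kinds of feedback for future work.

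There are reasons to expect a positive answer. The independent cascade (IC) model has one parameter per edge, each round reveals the state of all $n$ nodes, and the agent can examine any node by seeding it. We show that the answer is negative: in the worst case, this structure is worth at most a factor $n^{o(1)}$.

### 1.1 Related work on IM

The spread is monotone and submodular, which gives an efficient $(1-1/e-\varepsilon)$-approximation when the probabilities are known (Kempe et al., 2003). Most methods for estimating them use activation times (Netrapalli and Sanghavi, 2012). Without times, there are recovery guarantees for restricted graphs such as trees (Amin et al., 2014; Hoffmann and Caramanis, 2019). Narasimhan et al. (2015) show that IC influence functions are PAC learnable from polynomially many final sets. Their guarantee is an average over the distribution of the seeds, so it does not locate the best seed set. Feng and Chen (2021) study non-identifiability caused by unobserved nodes. In our setting every node is observed.

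### 1.2 Related work on OIM

Edge level feedback was analyzed by Chen et al. (2016), Wen et al. (2017) and Wang and Chen (2017), the last of whom obtain regret $\tilde O(n^3\sqrt T)$. Perrault et al. (2020) introduce budgets and sharpen the gap dependent bounds, and Liu et al. (2022) give variance-aware refinements.

Several papers use the term "node level" for a richer observation that includes the *step* at which each node is activated. With these time stamps, $\sqrt T$ regret is known for the linear threshold model (Li et al., 2020) and, under regularity conditions, for IC (Yang and Truong, 2021; Zhang et al., 2022). We follow the definition of Wen et al. (2017) and Perrault et al. (2020), which has no time stamps.

General submodular bandit algorithms need only full-bandit feedback, but they compete with a $1-1/e$ fraction of the optimum (Streeter and Golovin, 2008; Nie et al., 2022; Nikolaou and Terzi, 2026).

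The closest lower bounds concern arbitrary monotone submodular rewards (Tajdini et al., 2024) and general nonlinear rewards (Han et al., 2021). They reach order $\sqrt{n^kT}$, with one scalar observed per round. In the submodular case, a hard instance is obtained by raising the values of a few chosen sets. This operation is not available in IC, where fewer than $n^2$ numbers determine all spreads and all feedback distributions.

### 1.3 Our contributions

Our main result, Theorem 1, gives the minimax regret for node level and full-bandit feedback up to a factor $n^{o(1)}$, for every fixed $k$ and every polynomial horizon. It rules out any bound of the form $f(k)\,n^{o(k)}T^{1-c}$ with a constant $c>0$. To our knowledge, no earlier result excluded regret $\mathrm{poly}(n)\sqrt T$ from final sets. We also show that finding a near-optimal seed set takes $n^{k-o(1)}$ cascades, and that the regret bound persists when all edge probabilities are small.

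The proof combines three constructions. A *mask* reduces the information in a final set to one biased coin. A recursive *gadget* carries a weight that cannot be measured with $k$ seeds. Copies of the gadget are then wired so that their weights cancel on every seed set but one. The supporting tools are standard: Möbius inversion, parity constructions for limited independence, and the change-of-measure argument of Auer et al. (2002).

## 2 Problem definition

An *IC network* is a directed graph $G=(V,E)$ with probabilities $\mathbf w\in[0,1]^E$. Each edge $e$ is *live* with probability $w_e$, independently of the others. The *final set* $A(S)$ of a seed set $S\subset V$ consists of the nodes reachable from $S$ along live edges, including $S$ itself. The spread is $\sigma(S;\mathbf w)\triangleq\mathbb E|A(S)|$. We write $n=|V|$ and $[k]=\{1,\dots,k\}$. For node weights $g$, we write $g(A)\triangleq\sum_{i\in A}g_i$.

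### 2.1 Online influence maximization with node level feedback

The agent knows $G$, $k$ and $T$, but not $\mathbf w$. In round $t$ it picks any $S_t\subset V$ with $|S_t|\le k$, possibly at random, and a fresh cascade is drawn. It observes $A(S_t)$ under node level feedback, and $|A(S_t)|$ under full-bandit feedback. Its computing power is unlimited.

### 2.2 Performance metric

For $\alpha\in(0,1]$, the $\alpha$-regret of a policy $\pi$ is
$$R_{T,\alpha}(\pi,\mathbf w)\triangleq\alpha T\max_{|S|\le k}\sigma(S;\mathbf w)-\mathbb E\sum_{t=1}^T\sigma(S_t;\mathbf w).$$
The *regret* is $R_T\triangleq R_{T,1}$. The minimax regret is
$$\max_{G:\,|V|=n}\ \inf_\pi\ \sup_{\mathbf w}\ R_T(\pi,\mathbf w).$$
We denote it by $\mathcal R^{\rm node}(n,k,T)$ or $\mathcal R^{\rm bandit}(n,k,T)$, according to the feedback.

### 2.3 Justification for the exact regret

The usual factor $1-1/e$ accounts for the computational hardness of offline IM when $k$ is part of the input. For fixed $k$, enumeration and Monte Carlo simulation reach any constant factor below one in polynomial time. Moreover, the edge level bounds of Wang and Chen (2017) and Wen et al. (2017) hold for every offline oracle, including an exact one. Exact regret therefore isolates the statistical price of weaker feedback. Section 4.1 treats factors $\alpha<1$.

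## 3 Minimax regret for IC with node level feedback

### 3.1 Masking a network

For an IC network with node weights $g\ge0$, define the *survival function*
$$F_g(S)\triangleq\mathbb E\exp\big(-g(A(S))\big).$$
It is the probability that the cascade misses an extra node to which each node $i$ has an edge of probability $1-e^{-g_i}$. We first arrange that the feedback depends on $g$ only through $F_g(S)$ and the total weight.

Let $G_0$ be an IC network on a disjoint union $U\cup D$. Assume that no edge goes from $D$ to $U$, and that edges inside $U$ have probability one. Let $0\le g\le h$ be weights that vanish on $U$. The network $G(g,h)$ is obtained by adding two nodes $y,y'$, a set of $N$ *followers* of $y'$, and the following edges.

| Edge | Probability |
|---|---|
| $i\to y$, for $i\in D$ | $1-e^{-g_i}$ |
| $i\to y'$, for $i\in D$ | $1-e^{-(h_i-g_i)}$ |
| $y\to i$, for $i\in D$ | $1$ |
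| $y'\to y$, and $y'\to$ each of its followers | $1$ |

For a seed set $S$ of $G(g,h)$, let $A_0(S)$ and $F_g(S)$ be the final set and the survival function of $S\cap(U\cup D)$ in $G_0$. Define the deterministic sets
$$Y(S)\triangleq S\cup(A_0(S)\cap U)\cup D\cup\{y\},\qquad Y'(S)\triangleq Y(S)\cup\{y'\}\cup\{\text{followers of }y'\}.$$

**Proposition 1.** *Fix $h$ and let $\beta=h(D)-g(D)$. In $G(g,h)$, a final set that contains $y$ equals $Y(S)$ or $Y'(S)$. If $S$ contains $y$ or $y'$, the law of $A(S)$ depends on $g$ only through $\beta$. Otherwise, the probability of each final set without $y$ does not depend on $g$, and*
$$\mathbb P[A(S)=Y(S)]=e^{-\beta}\big(1-F_g(S)\big).$$

The proof is in Appendix A. For fixed $h$ and $\beta$, raising $F_g(S)$ moves probability from $Y(S)$ to $Y'(S)$ and changes nothing else.

### 3.2 Hiding a weight from $k$ seeds

The mask alone does not stop the agent from measuring $g$. For example, if $i$ has no outgoing edge in $G_0$, then $F_g(\{i\})=e^{-g_i}$. The next result is the main step of the proof. It gives a network whose total weight can vary while its survival function stays almost fixed on all sets of at most $k$ seeds.

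**Proposition 2.** *For all integers $k,r\ge1$, there is a constant $C$ with the following property. For every integer $M>k$, there is an acyclic IC network $H$ with at most $CM$ nodes such that, for every $\gamma\in(0,1/M]$, there are node weights $(g^s)_{s\in[-\gamma,\gamma]}$ satisfying:*

*(a) $0\le g^s\le2g^0$;*

*(b) $g^s(H)=g^0(H)+s$, and $\gamma\le g^0(H)\le\gamma(1+C/M)$;*

*(c) $|F_{g^s}(S)-F_{g^0}(S)|\le C\gamma M^{-r}$ whenever $|S|\le k$.*

The size is linear in $M$, while the leak in (c) is an arbitrarily high power of $1/M$. The proof, in Appendix B, starts by spreading the weight over $M$ nodes. Each further step adds nodes that sense where the seeds are, and nodes whose weights cancel the current leak in expectation. The added nodes leak in turn, but by a factor of order $M$ less.

### 3.3 Design of the hard instances

Fix $k$ and $r$, and let $C$ be as in Proposition 2. Take integers $M>\max\{k,C\}$ and $L=2^d\ge M$. The network $G_0$ has three parts.

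**Candidates.** There are $k$ groups of candidates. Group $j$ has one node $(j,u)$ for each $u\in\mathbb F_2^d\setminus\{0\}$. It also has its own $3N$ followers, and each of its candidates points to each of them with probability one. Candidates have no incoming edges. The candidates and their followers form $U$. A *transversal* is a seed set made of one candidate from each group.

**Coins.** For each $j<k$ there are two nodes $x_j,x'_j$, called coins. Every candidate of group 1 points to every coin with probability $1/2$. The set of *controls* is $\Gamma\triangleq[k]\cup\{\text{coins}\}$, so $|\Gamma|=3k-2$. Control $j\in[k]$ is *on* if a candidate of group $j$ is seeded, and a coin is on if it belongs to $A_0(S)$. Let $X\subset\Gamma$ be the set of controls that are on.

**Gadgets.** There is a copy $H_{j,v,J}$ of $H$ for every $j\in[k]$, $v\in\mathbb F_2^d$ and $J\subset\Gamma$. This makes $K\triangleq kL2^{|\Gamma|}$ copies. Every node of $H_{j,v,J}$ receives edges of probability one from:

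- the coins in $J$;
- all candidates of the groups in $J$;
- the candidates $(j,u)$ with $\langle u,v\rangle=1$.

The copy is *triggered* if one of these nodes is in $A_0(S)$. The coins and gadgets form $D$.

We now choose the weights. Let $\chi_j(X)\triangleq\mathbb I\{x_j\in X\}-\mathbb I\{x'_j\in X\}$, and set
$$\xi_j\triangleq\chi_j\quad(j<k),\qquad \xi_k\triangleq\prod_{j<k}\chi_j,$$
where an empty product is one. For $0<\varepsilon\le\varepsilon_k\triangleq1/(4k\cdot64^k)$, define
$$\varphi_j(X)\triangleq\mathbb I\{[k]\subset X\}\,\log\big(1+\varepsilon\xi_j(X)\big).$$
We turn these functions into weights with the following form of Möbius inversion. Chakrabarty and Huang (2012) use the same transform for coverage functions.

**Fact 1.** *For a finite set $\Sigma$, every $f:2^\Sigma\to\mathbb R$ can be written as*
$$f(X)=\sum_{J\subset\Sigma}b_J\,\mathbb I\{X\cap J=\emptyset\},\qquad b_J=\sum_{I\subset J}(-1)^{|J\setminus I|}f(\Sigma\setminus I).$$
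*In particular, $|b_J|\le2^{|\Sigma|}\|f\|_\infty$, $b_\emptyset=f(\Sigma)$ and $\sum_Jb_J=f(\emptyset)$.*

Let $b_{j,J}$ be the coefficients of $\varphi_j$, and apply Proposition 2 with $\gamma=1/K$. The instances are indexed by $z\in\mathcal Z\triangleq(\mathbb F_2^d\setminus\{0\})^k$. The weight vector $g^{(z)}$ vanishes outside the gadgets. On $H_{j,v,J}$ it equals $g^s$ with
$$s=s_{j,v,J}\triangleq\frac2L(-1)^{\langle z_j,v\rangle}\,b_{j,J}.\tag{1}$$
The reference vector $g^{(0)}$ uses $s=0$ in every copy. For $z\in\mathcal Z\cup\{0\}$, *instance $z$* is the network $G(g^{(z)},2g^{(0)})$, and $F_z\triangleq F_{g^{(z)}}$. Finally, let $S_z\triangleq\{(1,z_1),\dots,(k,z_k)\}$.

**Proposition 3.** *The parameters in (1) lie in $[-\gamma,\gamma]$, and for every $z\in\mathcal Z$:*

*(a) $0\le g^{(z)}\le2g^{(0)}$, and $g^{(z)}(D)=g^{(0)}(D)=:\beta\in[1,2]$;*

*(b) if $|S|\le k$ and $S\ne S_z$, then $|F_z(S)-F_0(S)|\le kCM^{-r}$, and the difference is zero if $S$ is a transversal;*

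*(c) $F_0(S_z)\le e^{-1/2}$ and $F_z(S_z)=F_0(S_z)+\kappa\varepsilon^k$, where $\kappa\in[e^{-2}2^{-k},1]$.*

*Neither $\beta$ nor $\kappa$ depends on $z$ or $\varepsilon$.*

The proof is in Appendix C. The hidden weights act only when all $k$ groups are seeded, which leaves no seed for probing. Each correctly chosen candidate then contributes a factor $1+\varepsilon\xi_j$, and these factors average out unless all $k$ are present.

### 3.4 Regret bound

**Theorem 1.** *For every $k\ge1$, there is $c_k=2^{-O(k^2)}$ with the following property. For all $a\ge1$ and $\eta\in(0,1)$, there is $n_0$ such that for all $n\ge n_0$ and $1\le T\le n^a$,*
$$c_k\,n\min\big\{T,\sqrt{n^{k-\eta}\,T}\big\}\ \le\ \mathcal R^{\rm node}(n,k,T)\ \le\ \mathcal R^{\rm bandit}(n,k,T)\ \le\ 49\,n\min\big\{T,\sqrt{n^k\,T}\big\}.$$

The proof is in Appendix D. At $T=n^{k-1}$, the lower bound is $c_knT$. Hence a guarantee $f(k)\,n^{d(k)}T^{1-c}$ valid for all networks must have $d(k)\ge1+c(k-1)$.

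**Remark 1.** In the hard instances, only the edges entering $y$ and $y'$ are unknown, and deleting $y$ makes the graph acyclic. The construction relies on the absence of time stamps. If they were available, seeding $i\in D$ and checking $y$ after one step would give a Bernoulli sample of mean $1-e^{-g_i}$.

## 4 Consequences and extensions

### 4.1 Approximation regret and pure exploration

The difficulty remains if the agent accepts a small constant loss, or if it pays nothing for exploring.

**Theorem 2.** *Fix $k\ge1$ and $\eta\in(0,1)$. For all large $n$, there is a graph on $n$ nodes on which the following holds under node level feedback for every $T\le n^{k-\eta}$.*

*(a) For $\alpha=1-c_k/2$, every policy has $R_{T,\alpha}\ge c_knT/2$ for some $\mathbf w$.*

*(b) Consider any procedure that runs $T$ cascades with at most $k$ seeds each and then recommends at most $k$ seeds. For some $\mathbf w$, its recommendation is more than $c_kn$ below the optimal spread with probability at least $1/2$.*

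This is also proved in Appendix D.

### 4.2 Small edge probabilities

Edges of probability one simplify the construction, but they can be avoided.

**Theorem 3.** *Fix $p\in(0,1)$. Theorem 1 remains true when all edge probabilities are at most $p$, with $c_k/2$ in place of $c_k$ and with $n_0$ depending also on $p$.*

The proof is in Appendix E.

### 4.3 Budgets with a per-round constraint

In the budgeted model of Perrault et al. (2020), each round consumes a fixed cost and the costs of its seeds from a total budget $B$. Suppose that at most $k$ seeds may be used in any round. With fixed cost one and free seeds, this is our problem with $T=\lfloor B\rfloor$. The lower bounds therefore apply to budgeted OIM with a hard per-round cap, even when the costs are known.

## 5 Discussion and future work

In the worst case, seeing who was influenced is essentially no more useful than seeing how many were. A polynomial guarantee on the exact regret needs further information, such as activation times, or a restriction on the network.

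Our results have three limits. First, $k$ is fixed and $T$ is polynomial in $n$, and the threshold $n_0$ grows very quickly with $k$, $a$ and $1/\eta$. A smaller gadget might allow $k$ to grow with $n$ at a useful rate.

Second, the factor in Theorem 2 tends to one as $k$ grows. Some restriction on $\alpha$ is necessary, because polynomial bounds are known for $\alpha=1-1/e$. We do not know what happens for a constant $\alpha\in(1-1/e,1)$ that is independent of $k$.

Third, the proof needs the cap on the number of seeds to hold in every round. It does not cover a total budget alone, or a cap in expectation, which are the two variants studied by Perrault et al. (2020). It would be interesting to know whether an occasional large campaign restores polynomial regret on every directed network.

## A Proof of Proposition 1

No edge enters $U$ from outside, so $A(S)\cap U=A_0(S)\cap U$, and this set is deterministic. If $y$ is active, so is all of $D$. The final set is then $Y'(S)$ or $Y(S)$, according to whether $y'$ is active.

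Let $\mathfrak E$ be the event that no edge from $D$ to $y'$ is live. It has probability $e^{-\beta}$. If $y'\in S$, the final set is $Y'(S)$. If $y\in S$ and $y'\notin S$, it is $Y(S)$ exactly on $\mathfrak E$.

Now suppose that $y,y'\notin S$, and condition on the live edges of $G_0$. Since $y'$ activates $y$, the node $y$ stays inactive exactly when no edge from $A_0(S)$ to $\{y,y'\}$ is live. This has conditional probability $e^{-h(A_0(S))}$, and the final set is then $S\cup A_0(S)$. Neither depends on $g$.

The final set is $Y(S)$ exactly when $\mathfrak E$ holds and some edge from $A_0(S)$ to $y$ is live. These two events involve different edges, so their conditional probability is $e^{-\beta}(1-e^{-g(A_0(S))})$. Taking expectations finishes the proof. ∎

## B Proof of Proposition 2

### B.1 Preliminaries

Let $\mathcal M\triangleq\{0,1,\dots,k,\infty\}$, with the convention $2^{-\infty}=0$. We need to read a count in $\mathcal M$, without bias, from noisy sensors of which up to $k$ may have been seeded.

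**Proposition 4.** *Let $I$ be a set of size $(2k+1)(k+1)$. There are functions $\omega_m:2^I\to\mathbb R$, for $m\in\mathcal M$, with the following property. Let $m'\in\mathcal M$, and let $X\subset I$ contain a fixed set of at most $k$ elements and each other element independently with probability $1-2^{-m'}$. Then*
$$\mathbb E\,\omega_m(X)=\mathbb I\{m=m'\}.$$
*In particular, $\omega_m(\emptyset)=\mathbb I\{m=0\}$ and $\omega_m(I)=\mathbb I\{m=\infty\}$.*

*Proof.* By interpolation at $k+2$ points, there is a polynomial $\sum_{t=0}^{k+1}\lambda_tx^t$ whose value at $2^{-m'}$ is $\mathbb I\{m=m'\}$ for every $m'\in\mathcal M$. Split $I$ into $2k+1$ ordered groups of size $k+1$. For group $l$, let
$$Z_l\triangleq\sum_{t=0}^{k+1}\lambda_t\,\mathbb I\{\text{none of the first $t$ elements of group $l$ is in }X\}.$$
The $Z_l$ are independent. At least $k+1$ groups avoid the fixed set, and each of them has $\mathbb EZ_l=\mathbb I\{m=m'\}$.

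Let $\mathrm{Maj}$ be the real multilinear polynomial that equals the majority function on $\{0,1\}^{2k+1}$, and put $\omega_m\triangleq\mathrm{Maj}(Z_1,\dots,Z_{2k+1})$. By independence,
$$\mathbb E\,\omega_m=\mathrm{Maj}(\mathbb EZ_1,\dots,\mathbb EZ_{2k+1}).$$
Fix $k+1$ arguments of $\mathrm{Maj}$ to the same bit. The remaining multilinear polynomial equals that bit on $\{0,1\}^k$, and hence on all of $\mathbb R^k$. This proves the identity. The last claim follows by taking the fixed set empty and $m'\in\{0,\infty\}$. ∎

### B.2 Main proof of Proposition 2

We use induction on $r$. Throughout, $O(\cdot)$ hides constants that depend only on $k$ and $r$.

**Form of the networks.** Every node is either a *sensor* or a member of a *block* of $M$ nodes. Each block has a set of sensors called its *parents*, and each sensor is *attached* to exactly one block. The edges are as follows:

- each node of a block $P$ points with probability $1/2$ to each sensor attached to $P$;
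- each parent of $P$ points with probability one to each node of $P$ and to each sensor attached to $P$.

A block is created after its parents, and a sensor after the block to which it is attached, so the network is acyclic. The first block, called the *root*, has no parents. As part of the induction, the arrangement of blocks and sensors depends only on $(k,r)$. The weights are constant on each block and zero on sensors.

**Base case.** For $r=1$, let $H$ be the root alone, with weight $(\gamma+s)/M$ on each node. Properties (a) and (b) are clear. Since $A(S)=S$, the difference in (c) is at most $k\gamma/M$.

Now assume that $H$ and $(g^s)$ satisfy the claim for $r$. Put $\rho\triangleq C\gamma M^{-r}$, and define the *leak*
$$\ell^s(S)\triangleq F_{g^s}(S)-F_{g^0}(S).$$
Thus $|\ell^s(S)|\le\rho$ for $|S|\le k$.

**Step 1: the leak is the mean of a small function.** The *profile* of a set $S$ with $|S|\le k$ lists its sensors and the numbers $|S\cap P|$. The *state* of $A(S)$ lists its sensors and a count $m_P\in\mathcal M$ for each block. If a parent of $P$ is active, then all of $P$ is active, and we set $m_P=\infty$. Otherwise we set $m_P=|A(S)\cap P|=|S\cap P|$.

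Reveal the blocks and sensors in order of creation. Given the past, an unseeded sensor attached to $P$ is active with probability $1-2^{-m_P}$. So the law of the state depends only on the profile. It is given by a finite matrix $Q$, with rows indexed by profiles and columns by states, which *does not depend on $M$, $\gamma$ or $s$*.

The weight $g^s(A(S))$ is a function of the state. Hence $\ell^s$ is a function of the profile and lies in the range of $Q$. Let $\psi^s\triangleq Q^+\ell^s$, where $Q^+$ is the pseudoinverse. Then
$$\mathbb E\,\psi^s(\text{state of }A(S))=\ell^s(S),\qquad\|\psi^s\|_\infty=O(\rho),\qquad\psi^0=0.\tag{2}$$

The function $\psi^s$ vanishes at two particular states. It vanishes at the empty state, by (2) with $S=\emptyset$. It also vanishes at the full state, in which all sensors are active and all counts are $\infty$. Indeed, this state never occurs because the root has no parents. Its column in $Q$ is therefore zero, while $\psi^s$ lies in the row space of $Q$.

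**Step 2: new sensors.** Attach to each block $P$ a set $I_P$ of $(2k+1)(k+1)$ new sensors. Let $\Sigma_0$ be the set of old sensors and $\Sigma$ the set of all sensors. For $X\subset\Sigma$, define
$$\Psi^s(X)\triangleq\sum_{(m_P)}\psi^s\big(X\cap\Sigma_0,(m_P)\big)\prod_P\omega_{m_P}(X\cap I_P),$$
where the sum runs over all choices of counts in $\mathcal M$. Then $\|\Psi^s\|_\infty=O(\rho)$. By the last claim of Proposition 4 and the end of Step 1, $\Psi^s(\emptyset)=\Psi^s(\Sigma)=0$.

Let $S$ be a set of at most $k$ seeds in the enlarged network, and let $X$ be the set of active sensors. No edge goes from a new node to an old one, so the old state is that of the final set of $S\cap H$ in $H$. Given this state, the sets $X\cap I_P$ are independent, and each has the law described in Proposition 4 with $m'=m_P$. Together with (2), this gives
$$\mathbb E\,\Psi^s(X)=\ell^s(S\cap H).\tag{3}$$

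**Step 3: new blocks.** Apply Fact 1 to $-\Psi^s$. The coefficients satisfy $b^s_\emptyset=0$, $\sum_Jb^s_J=0$ and $b^0_J=0$. They also satisfy $|b^s_J|\le\bar b$ for some $\bar b=O(\rho)$ that does not depend on $s$. Since they sum to zero,
$$\Psi^s(X)=\sum_{\emptyset\ne J\subset\Sigma}b^s_J\,\mathbb I\{X\cap J\ne\emptyset\}.\tag{4}$$
For each nonempty $J\subset\Sigma$, add a block with parent set $J$ and give each of its nodes weight $(\bar b+b^s_J)/M$. These blocks have no outgoing edges, so (3) still holds, including for seed sets that meet them.

The new network has $O(M)$ nodes and satisfies (a). The total added weight is $(2^{|\Sigma|}-1)\bar b=O(\gamma/M)$ and does not depend on $s$. This gives (b).

**Step 4: the new leak.** Fix $S$ with $|S|\le k$. Let $u^s$ and $v^s$ be the weights of the final set in the old and new blocks, respectively. Both are nonnegative, with $u^s=O(\gamma)$ and $v^s=O(\rho)$. The new block $J$ is fully active if $X\cap J\neq\emptyset$, and otherwise its only active nodes are seeds. By (4),
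$$|v^s-v^0-\Psi^s(X)|\le k\bar b/M.\tag{5}$$
For $u,v\ge0$,
$$0\le e^{-u-v}-e^{-u}+v=\int_0^v(1-e^{-u-t})\,dt\le v(u+v).$$
Since $\rho=O(\gamma)$, it follows that
$$\mathbb E\,e^{-u^s-v^s}-\mathbb E\,e^{-u^0-v^0}=\ell^s(S\cap H)-\mathbb E[v^s-v^0]+O(\rho\gamma).$$
By (3), (5) and $\gamma\le1/M$, the right side is $O(\rho/M)=O(\gamma M^{-r-1})$. This is (c) for $r+1$. ∎

## C Proof of Proposition 3

We have $\gamma=1/K\le1/M$, so Proposition 2 applies. Since $\|\varphi_j\|_\infty\le2\varepsilon$, Fact 1 and the choice of $\varepsilon_k$ give
$$|s_{j,v,J}|\le\frac{4\varepsilon2^{|\Gamma|}}L\le\frac1{kL2^{|\Gamma|}}=\gamma.$$
Let $W\triangleq g^0(H)$. Since $M>C$, we have $W\in[\gamma,2\gamma]$, and so $\beta=KW\in[1,2]$. Because $z_j\ne0$, we have $\sum_v(-1)^{\langle z_j,v\rangle}=0$. The parameters (1) therefore sum to zero over all copies. With Proposition 2(a) and (b), this proves (a).

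Fix $S$ with $|S|\le k$, and condition on $X$. This determines which copies are triggered. A triggered copy is fully active. Each other copy $H'$ runs an independent cascade from $S\cap H'$. Writing $s(H')$ for the parameter of $H'$, we get
$$F_z(S)=\mathbb E\Big[\prod_{H'\text{ triggered}}e^{-W-s(H')}\prod_{H'\text{ not triggered}}F_{g^{s(H')}}(S\cap H')\Big].$$

Replace $F_{g^{s(H')}}$ by $F_{g^0}$ in the second product, and call the result $\tilde F_z(S)$. All factors lie in $[0,1]$, and only those of the at most $k$ copies that meet $S$ can change. By Proposition 2(c),
$$|F_z(S)-\tilde F_z(S)|\le kCM^{-r},\tag{6}$$
and the difference is zero when $S$ is a transversal. Define
$$Z\triangleq\prod_{H'\text{ triggered}}e^{-W}\prod_{H'\text{ not triggered}}F_{g^0}(S\cap H'),$$
so that $\mathbb EZ=F_0(S)$.

Let $B_j$ be the subspace of those $v\in\mathbb F_2^d$ with $\langle u,v\rangle=0$ for all $(j,u)\in S$. The copy $H_{j,v,J}$ is not triggered exactly when $v\in B_j$ and $X\cap J=\emptyset$. Since the parameters sum to zero,
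$$-\sum_{H'\text{ triggered}}s(H')=\sum_{H'\text{ not triggered}}s(H')=\sum_{j=1}^k\mu_j\varphi_j(X),\qquad\mu_j\triangleq\frac2L\sum_{v\in B_j}(-1)^{\langle z_j,v\rangle}.$$
Therefore
$$\tilde F_z(S)=\mathbb E\Big[Z\exp\Big(\sum_j\mu_j\varphi_j(X)\Big)\Big].\tag{7}$$

**Case 1: $S$ is not a transversal.** Since $|S|\le k$, some group contains no seed. Then $[k]\not\subset X$, and every $\varphi_j(X)$ is zero. So $\tilde F_z(S)=F_0(S)$, and (6) gives (b).

**Case 2: $S=\{(1,u_1),\dots,(k,u_k)\}$.** Here $B_j=u_j^\perp$ has $L/2$ elements. The character $v\mapsto(-1)^{\langle z_j,v\rangle}$ is trivial on $B_j$ if $z_j=u_j$, and sums to zero over $B_j$ otherwise. Hence $\mu_j=\mathbb I\{u_j=z_j\}$, and (7) becomes
$$F_z(S)=\mathbb E\Big[Z\prod_{j:\,u_j=z_j}(1+\varepsilon\xi_j)\Big].\tag{8}$$

Exactly one candidate of group 1 is seeded, so the coins are independent and fair. The number of copies that are not triggered is $k(L/2)2^{|\Gamma\setminus X|}\le K/2$, and no copy contains a seed. Thus $Z$ is a function of $|X|$ alone, the same for all transversals, and
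$$e^{-2}\le Z\le e^{-1/2}.$$

Swapping the states of $x_l$ and $x'_l$ preserves the law of $X$ and the value of $Z$. It changes the sign of $\chi_l$ and fixes the other $\chi_j$.

Let $I$ be a nonempty proper subset of $[k]$. Then some $\chi_l$ appears exactly once in $\prod_{j\in I}\xi_j$: take $l\in I$ if $k\notin I$, and $l\notin I$ if $k\in I$. By the symmetry above, $\mathbb E[Z\prod_{j\in I}\xi_j]=0$. Expanding (8) now gives
$$F_z(S)=F_0(S)+\mathbb I\{S=S_z\}\,\kappa\varepsilon^k,\qquad\kappa\triangleq\mathbb E\Big[Z\prod_{j<k}\chi_j^2\Big].$$
The $\chi_j^2$ are independent fair bits, so $e^{-2}2^{-(k-1)}\le\kappa\le1$. Also $F_0(S)=\mathbb EZ\le e^{-1/2}$. This proves (c) and the rest of (b). ∎

## D Proofs of Theorems 1 and 2

We use two published results.

**Fact 2** (Audibert and Bubeck, 2009). *In a stochastic bandit with $m$ arms and rewards in $[0,1]$, the policy MOSS has regret at most $49\sqrt{mT}$.*

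**Fact 3** (Lattimore and Szepesvári, 2020, Lemma 15.1). *Let a policy interact with two environments whose observation laws for action $S$ are $\nu_S$ and $\nu'_S$. The Kullback–Leibler divergence between the two laws of the history is $\sum_S\mathbb E[T_S]\,\mathrm{KL}(\nu_S\|\nu'_S)$. Here $T_S$ counts the plays of $S$, and the expectation is taken in the first environment.*

### D.1 Proof of Theorem 1

**Upper bounds.** The final set determines its size, so $\mathcal R^{\rm node}\le\mathcal R^{\rm bandit}$. By monotonicity, some optimal set has exactly $k$ nodes. Apply Fact 2 to these at most $n^k$ sets, with rewards $|A(S)|/n$. Together with the trivial bound $nT$, this gives the last inequality of the theorem.

**Parameters.** Set
$$N=\Big\lfloor\frac n{3k+2}\Big\rfloor,\qquad M=\big\lceil n^{\eta/(4k)}\big\rceil,\qquad r=\big\lceil4k(a+1)/\eta\big\rceil.$$
Call the candidates, coins, gadgets, $y$ and $y'$ the *core*. It has at most $C_1LM$ nodes, where $C_1$ depends only on $k$ and $r$. Let $L$ be the largest power of two with $C_1LM\le N$. The construction then has at most $(3k+2)N$ nodes, and we add isolated nodes to $U$ to reach $n$.

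We have $L=\Omega(n^{1-\eta/(4k)})$ and $M^{-r}\le n^{-a-1}$. So for large $n$, we have $L\ge M>\max\{k,C\}$ and $N\ge k$, and also
$$|\mathcal Z|=(L-1)^k\ge\max\{8,n^{k-\eta}\},\qquad TkCM^{-r}\le\frac18.\tag{9}$$
Let
$$\delta_k\triangleq e^{-4}2^{-k}\varepsilon_k^k,\qquad\delta\triangleq\min\Big\{\delta_k,\ \frac1{16}\sqrt{|\mathcal Z|/T}\Big\}.$$
Note that $\delta_k\le1/256$. By Proposition 3, we can choose $\varepsilon\le\varepsilon_k$ with $e^{-\beta}\kappa\varepsilon^k=\delta$.

All instances have the same graph, the same $h=2g^{(0)}$, and the same value $h(D)-g^{(z)}(D)=\beta$. Let $\nu^z_S$ be the law of $A(S)$ in instance $z$. Propositions 1 and 3 give three properties:

1. $\nu^z_{S_z}$ is obtained from $\nu^0_{S_z}$ by moving mass $\delta$ from $Y(S_z)$ to $Y'(S_z)$.
2. $\nu^z_S=\nu^0_S$ for every other transversal $S$.
3. For every other $S$ with $|S|\le k$, the laws $\nu^z_S$ and $\nu^0_S$ are within $kCM^{-r}$ in total variation.

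**The gap.** In instance 0, all transversals have the same spread. Indeed, they give the same law of $X$, and for each value of $X$ they trigger the same number of identical copies. By properties 1 and 2, in instance $z$ the set $S_z$ beats every other transversal by exactly $(N+1)\delta$.

A transversal always reaches the $3kN$ followers of the groups. Any other set of at most $k$ seeds misses a group. It therefore reaches at most the $3(k-1)N$ followers of the other groups, the $N$ followers of $y'$, the core, and $k$ further seeds. This is at most $3kN$ nodes. Hence
$$\text{in instance $z$, every }S\ne S_z\text{ is suboptimal by at least }(N+1)\delta\ge\frac{n\delta}{3k+2}.\tag{10}$$

**The information.** In instance 0, the seed set $S_z$ produces $Y(S_z)$ with probability at least $e^{-2}(1-e^{-1/2})>0.053$. It produces $Y'(S_z)$ whenever an edge from $A_0(S_z)$ to $y'$ is live. Since $h-g^{(0)}=g^{(0)}$, this last event has probability $1-F_0(S_z)>0.39$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
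$$\mathrm{KL}\big(\nu^0_{S_z}\,\|\,\nu^z_{S_z}\big)\le\frac{\delta^2}{0.053-1/256}+\frac{\delta^2}{0.39}\le24\delta^2.$$

Fix a policy. Let $\mathbb P_z$ be the law of the history in instance $z$, and let $T_z$ count the plays of $S_z$. Consider the auxiliary environment that answers $S_z$ as instance $z$ does, and every other set as instance 0 does. By properties 2 and 3, inequality (9), and a round-by-round coupling, its history is within $1/8$ of $\mathbb P_z$ in total variation. Fact 3 and Pinsker's inequality compare it with $\mathbb P_0$, and give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\sqrt{12\delta^2\,\mathbb E_0T_z}+\frac18.$$
Since $\sum_z\mathbb E_0T_z\le T$, Jensen's inequality yields
$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\sqrt{\frac{12\delta^2T}{|\mathcal Z|}}+\frac18\le\frac38.\tag{11}$$

**Conclusion.** We have $\mathbb E_zT_z\le\mathbb E_0T_z+T\cdot\mathrm{TV}(\mathbb P_0,\mathbb P_z)$. By (9) and (11), the average of $\mathbb E_zT_z$ over $z$ is at most $T/8+3T/8=T/2$. By (10), some instance has regret at least $n\delta T/(6k+4)$. Finally,
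$$\delta T\ge\delta_k\min\big\{T,\sqrt{n^{k-\eta}T}\big\}.$$
The lower bound follows with $c_k\triangleq\delta_k/(6k+4)=2^{-O(k^2)}$. ∎

### D.2 Proof of Theorem 2

Use the construction above with $a=k$. Its graph does not depend on $T$. For $T\le n^{k-\eta}$ we have $\delta=\delta_k$, and some instance has $R_T\ge c_knT$. Since $R_{T,\alpha}\ge R_T-(1-\alpha)nT$, part (a) follows.

For (b), let $\hat S$ be the recommended set. We have $\sum_z\mathbb P_0[\hat S=S_z]\le1$. By (9) and (11), the average of $\mathbb P_z[\hat S=S_z]$ over $z$ is at most $1/2$. By (10), any other recommendation loses at least $2c_kn$. ∎

## E Proof of Theorem 3

Let $q=\lceil\log^2n\rceil$ and $n'=\lfloor n/q\rfloor$. Take the hard instances on $n'$ nodes with parameters $(a+1,\eta/2)$. For large $n$, we have $T\le(n')^{a+1}$.

Replace each node by a *cluster* of $q$ nodes, and add the remaining $n-qn'$ nodes to the cluster of one follower of group 1. Inside each cluster, include all directed edges with probability $p$. Replace each original edge of probability $w$ by a matching of $q$ edges between the two clusters, each of probability
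$$\min\{p,\ 1-(1-w)^{1/q}\}.$$

Any ordered pair of nodes in a cluster is joined by at least $q-2$ edge-disjoint paths of length two. So live edges make every cluster strongly connected, except with probability at most $n^2(1-p^2)^{q-2}$. Independently for each original edge, the probability that its matching contains a live edge is within $(1-p)^q$ of $w$.

A set $S$ of at most $k$ seeds meets at most $k$ clusters, which form a feasible seed set $\bar S$ in the original network. By the previous paragraph, the final set of $S$ can be coupled to equal the union of the clusters of $A(\bar S)$, except with probability $n^{-\omega(1)}$. Since $T\le n^a$, any policy $\pi$ for the new network can therefore be simulated by a policy $\bar\pi$ for the original one, with total variation error $n^{-\omega(1)}$ over the whole history.

Up to an error $n^{-\omega(1)}$, the spread of $S$ is $q$ times the spread of $\bar S$, plus the expected number of remaining nodes that are reached. The optimal set $S_z$ reaches all the remaining nodes, so they do not reduce any gap. Hence, in every instance,
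$$R_T(\pi)\ge q\,R_T(\bar\pi)-o(1).$$
By Appendix D.1, in some instance
$$q\,R_T(\bar\pi)\ge c_k\,qn'\min\big\{T,\sqrt{(n')^{k-\eta/2}\,T}\big\}.$$
For large $n$ we have $qn'\ge n-q$ and $(n')^{k-\eta/2}\ge n^{k-\eta}$, which gives the lower bound with constant $c_k/2$. The upper bounds hold for all edge probabilities. ∎
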